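\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\title[Jacobi and Hermite ensembles off the real line]{Jacobi and Hermite ensembles off the real line: exact thresholds for freezing at the classical zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
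Consider a trigonometric Jacobi ensemble whose $N$ particles $t_1,\ldots,t_N$ may be complex and are held near the real axis by the potential $\frac M2\sum_i(\Im t_i)^2$. For every $N$ and all $\alpha,\beta>-1$ we prove that the zeros of the Jacobi polynomial $P_N^{(\alpha,\beta)}$ give the global minimum of the energy if and only if
$$M\ge 2N(N+\alpha+\beta+1).$$
This is a sharp complex form of the extremal theorem of Stieltjes. For fixed $N,\alpha,\beta$, the ground states slightly below the threshold are two zigzags. As the inverse temperature $\kappa$ tends to infinity, the fluctuations are Gaussian above the threshold, and non-Gaussian of order $\kappa^{-1/4}$ at the threshold.

In the Hermite case we find the threshold in every dimension $d\ge2$: for $N\ge 2$ logarithmic charges in $\R\times\R^{d-1}$ with the potential $(x^2+\mu|y|^2)/2$, the Hermite zeros on the axis form a ground state if and only if $\mu\ge N-1$.
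\end{abstract}

\maketitle

\section{Introduction}

We determine when a gas of logarithmic charges, which is free to leave the real line, still freezes at the zeros of a classical orthogonal polynomial. Fix $N\ge1$ and $\alpha,\beta>-1$, and put $p:=\alpha+1$, $q:=\beta+1$. For $M>0$ and $t=x+\ii y\in\C^N$ we study the energy
\begin{equation}\label{energy}
\begin{split}
E_M(t):={}&-\sum_{i<j}\log|\sin(t_i-t_j)\sin(t_i+t_j)|\\
&-\sum_{i=1}^N\bigl(p\log|\sin t_i|+q\log|\cos t_i|\bigr)+\frac M2|y|^2 .
\end{split}
\end{equation}
On the real alcove $\tilde A:=\{\pi/2\ge t_1\ge\ldots\ge t_N\ge0\}$, the function $e^{-\kappa E_M}$ is, up to normalization, the density of a Jacobi ensemble in trigonometric coordinates. We write $\kappa$ for the inverse temperature, as $\beta$ is needed for the polynomials.

By a theorem of Stieltjes, the minimum of the energy on $\tilde A$ is attained when the $\cos 2t_j$ are the zeros of $P_N^{(\alpha,\beta)}$. Hermann and Voit \cite{HV1} proved a central limit theorem around this point for $\kappa\to\infty$. They also found that, in trigonometric coordinates, the inverse covariance matrix has the eigenvalues
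\begin{equation}\label{eigenvalues}
\lambda_k=2k(2N+\alpha+\beta+1-k)\qquad(k=1,\ldots,N).
\end{equation}
For Hermite and Laguerre ensembles see \cite{DE,V,AV}, for earlier spectral results on such matrices see \cite{ABCOP}, and for later work on the freezing regime see \cite{AHV,HV2,NTW}. In all these limit theorems the particles are real.

The largest eigenvalue in \eqref{eigenvalues} has a meaning in the plane. Since the logarithmic terms in \eqref{energy} are pluriharmonic, the stiffest mode along the axis is the softest one across it, and the real configuration becomes unstable for $M<\lambda_N$. This local computation says nothing about distant competitors, such as configurations with several rows, and $E_M$ is not convex off the real line. Our main result is that no competitor wins earlier: \emph{the Jacobi zeros give the global minimum exactly for $M\ge\lambda_N$}, for all $N,\alpha,\beta$; see Theorem~\ref{main}. For fixed parameters we also show that the transition at $\lambda_N$ is continuous and leads to a zigzag, and we derive the freezing limits above, at, and slightly below the threshold.

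The Hermite version of the problem concerns charges in an anisotropic harmonic trap. Here we obtain the exact threshold in every dimension $d\ge2$; see Theorem~\ref{hermite}. For $d=2$ this is the energy of the elliptic Ginibre ensemble, and the threshold lies in the almost-Hermitian regime of \cite{FKS,AB}. The local limits obtained in these papers, and in \cite{NAKP} for other planar gases of Jacobi type, concern the determinantal temperature. The same energy governs vortices in a rotating condensate \cite{IM}. Linear and zigzag patterns of vortices were found numerically in \cite{LBP}, and the aligned regime is studied by formal asymptotics in \cite{XKK}. For trapped ions, \cite{FDCM} describes the zigzag transition by a Landau expansion around the chain. These methods do not decide global minimality. The collapse onto the axis is also invisible in the mean field problem, whose planar equilibrium measure fills an ellipse for every anisotropy; see Lemma 1.2 of \cite{AB}.

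The proofs rest on a quadratic identity which holds at every configuration, real or not. It comes from squaring a matrix of Cauchy type by partial fractions, a device which is known for real points from \cite{MV,ABCOP}. At a ground state we show that the remainder in this identity has a sign. For this we need separation estimates, which refine a maximum principle argument of Lieb (see \cite{RS}) by moving two particles at once. In the Hermite case we also add spare dimensions, an idea which is familiar from low-rank semidefinite programming \cite{BM}.

Section 2 contains the results, together with their consequences for Laguerre and elliptic Ginibre ensembles. The Jacobi case is proved in Section 3, and the Hermite case in Section 4.

\section{Ground states and limit theorems in the freezing regime}

The energy $E_M$ is invariant under permutations and under the maps $t_i\mapsto -t_i$ and $t_i\mapsto t_i+\pi$. We may thus restrict it to the tube $\mathcal T:=\tilde A+\ii\R^N$. It is lower semicontinuous and satisfies $E_M\ge\frac M2|y|^2-C|y|$, so it attains its minimum on $\mathcal T$. We call the minimizers \emph{ground states}. They also minimize $E_M$ on $\C^N$.

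Let $z_1<\ldots<z_N$ be the zeros of $P_N:=P_N^{(\alpha,\beta)}$, and put $\theta_j:=\frac12\arccos z_j$. We need the following known facts.

\begin{lemma}\label{known}
The point $\theta$ is the only minimizer of $E_M$ on $\tilde A$. The Hessian $\tilde S$ of $E_M|_{\tilde A}$ at $\theta$ has the eigenvalues $0<\lambda_1<\ldots<\lambda_N$ from \eqref{eigenvalues}. A unit eigenvector $u$ for $\lambda_N$ is given by
$$u_j=\frac{\mathrm{const}}{\sqrt{1-z_j^2}\,P_N'(z_j)}\qquad(j=1,\ldots,N).$$
In particular, the signs of the $u_j$ alternate.
\end{lemma}

\begin{proof}
The first statement is Theorem 6.7.1 of \cite{S}. By \cite{HV1}, $\tilde S$ has the eigenvalues $\lambda_k$ with eigenvectors $((1-z_j^2)^{1/2}f_k(z_j))_j$, where $f_k$ is a polynomial of degree $k-1$. (There $\alpha\ge\beta$ is assumed; the other case follows by $t\mapsto\pi/2-t$.) Since $\sum_j f(z_j)/P_N'(z_j)=0$ for $\deg f\le N-2$, the vector $u$ is orthogonal to the first $N-1$ eigenvectors.
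\end{proof}

The main result of this paper is as follows.

\begin{theorem}\label{main}
Let $N\ge1$, $\alpha,\beta>-1$, and $\lambda_N=2N(N+\alpha+\beta+1)$.
\begin{enumerate}
\item For $M\ge\lambda_N$, the point $\theta$ is the only ground state.
\item For $0<M<\lambda_N$, no ground state is real.
\item There are $\chi,\eps_0>0$, depending on $N,\alpha,\beta$, such that for $\lambda_N-\eps_0<M<\lambda_N$ there are exactly two ground states. They are complex conjugate, and
$$t^\pm=\theta\pm\ii\sqrt{(\lambda_N-M)/\chi}\;u+O(\lambda_N-M).$$
\end{enumerate}
\end{theorem}

The constant $\chi$ is given explicitly in \eqref{chi}. In the algebraic coordinates $\zeta_j=\cos2t_j$ we have $2|y_j|=g(\zeta_j)$, where $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ is the Green function of $\C\setminus[-1,1]$. Parts (1) and (2) then take the following form.

\begin{corollary}\label{algebraic}
Let $\phi(\zeta):=\prod_{i<j}|\zeta_i-\zeta_j|\prod_j|1-\zeta_j|^{p/2}|1+\zeta_j|^{q/2}$. For all $\zeta\in\C^N$,
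$$\phi(\zeta)\le\phi(z)\cdot\exp\Bigl(\frac{N(N+\alpha+\beta+1)}4\sum_{j=1}^N g(\zeta_j)^2\Bigr).$$
Equality holds only for the permutations of $z$. The constant in the exponent is optimal for each $N,\alpha,\beta$.
\end{corollary}

For $\zeta\in[-1,1]^N$ this is the theorem of Stieltjes. We next turn to the ensembles. Let $X_{\kappa,M}$ be a $\mathcal T$-valued random variable whose Lebesgue density is proportional to $e^{-\kappa E_M}$.

\begin{theorem}\label{limits}
Fix $N,\alpha,\beta$. The following limits hold in distribution for $\kappa\to\infty$.
\begin{enumerate}
\item For $M>\lambda_N$, the variables $\sqrt\kappa\,(X_{\kappa,M}-\theta)$ tend to $Y+\ii Y'$, where $Y,Y'$ are independent with the laws $N(0,\tilde S^{-1})$ and $N(0,(M-\tilde S)^{-1})$.
\item For $M=\lambda_N+\tau/\sqrt\kappa$ with fixed $\tau\in\R$, the variables $\kappa^{1/4}(X_{\kappa,M}-\theta)$ tend to $\ii Zu$, where $Z$ is real with density proportional to $\exp(-\tau s^2/2-\chi s^4/4)$.
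\item For $\lambda_N-\eps_0<M<\lambda_N$, the variables $X_{\kappa,M}$ tend to the uniform distribution on $\{t^+,t^-\}$.
\end{enumerate}
\end{theorem}

We now come to the Hermite case. For $d\ge2$, $\mu>0$, and points $w_i=(x_i,y_i)\in\R\times\R^{d-1}$ let
\begin{equation}\label{energyH}
E^H_\mu(w):=-\sum_{i<j}\log|w_i-w_j|+\frac12\sum_{i=1}^N\bigl(x_i^2+\mu|y_i|^2\bigr).
\end{equation}
Let $z_1^H<\ldots<z_N^H$ be the zeros of the Hermite polynomial $H_N$ for the weight $e^{-x^2}$, and let $w^H$ consist of the points $(z_j^H,0)$. We identify configurations which differ by a permutation.

\begin{theorem}\label{hermite}
Let $N\ge2$ and $d\ge2$.
\begin{enumerate}
\item For $\mu\ge N-1$, the configuration $w^H$ minimizes $E^H_\mu$. It is the only minimizer, unless $N=2$ and $\mu=1$.
\item For $\mu<N-1$, no minimizer lies on the $x$-axis.
\item Let $N\ge3$, and let $N-1-\mu>0$ be sufficiently small. Then the minimizer is unique up to orthogonal maps of $\R^{d-1}$. It lies in a plane through the $x$-axis, and its points lie alternately on the two sides of the axis.
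\end{enumerate}
\end{theorem}

\begin{remark}
It is classical that $\sum_j(z^H_j)^2=N(N-1)/2$ and $\prod_{i<j}(z_i^H-z_j^H)^2=2^{-N(N-1)/2}\prod_jj^j$; see Sections 6.7 and 6.71 of \cite{S}. By scaling, Theorem~\ref{hermite} thus gives
$$\prod_{i<j}|w_i-w_j|^2\le\prod_{j=1}^Nj^j\cdot\Bigl(\frac{\sum_i x_i^2+(N-1)\sum_i|y_i|^2}{N(N-1)}\Bigr)^{N(N-1)/2}$$
in every dimension, and the weight $N-1$ of the $|y_i|^2$ cannot be lowered. For $y=0$ this is an inequality of Schur \cite{Sch}.

For $d=2$ and $N\ge3$ we also see that the $N$ Fekete points of the elliptic Ginibre potential $x^2/(1+\tau)+y^2/(1-\tau)$, $0\le\tau<1$, are all real if and only if $\tau\ge1-2/N$.
\end{remark}

\begin{remark}
The planar Laguerre case is a limit of Theorem~\ref{main}. For $w=x+\ii y\in\C^N$ let
$$E^L_\mu(w):=-\sum_{i<j}\log|w_i^2-w_j^2|-p\sum_i\log|w_i|+\frac12\bigl(|x|^2+\mu|y|^2\bigr).$$
Let $q\to\infty$ with $N,p$ fixed. Then $\lambda_N/q\to2N$. Up to additive constants, $E_{\lambda_N}(w/\sqrt q)$ tends to $E^L_{2N-1}(w)$, locally uniformly off the singularities. By (5.3.4) of \cite{S}, $\sqrt q\,\theta$ tends to the vector $w^L$ of the square roots of the zeros of $L_N^{(\alpha)}$. Hence $w^L$ minimizes $E^L_\mu$ for $\mu=2N-1$, and so for all larger $\mu$. The Hessian in $y$ at $w^L$ is $\mu+1-\lim\tilde S/q$, with the smallest eigenvalue $\mu+1-2N$. Thus $w^L$ is a minimizer if and only if $\mu\ge2N-1$.
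\end{remark}

The windows in Theorems \ref{main}(3) and \ref{hermite}(3) depend on the parameters. We do not determine the ground states further below the thresholds.

\section{Proof of the main results in the Jacobi case}

The proof is divided into five steps. The first four prove Theorem~\ref{main}(1), and the last one treats the neighborhood of the threshold and the limit theorems.

\begin{step}
We start with the equilibrium equations and a separation estimate. For $w\in\C\setminus\pi\Z$ put
$$c(w):=\sum_{n\in\Z}|w+n\pi|^{-2},\qquad\delta(w):=\frac1{c(w)}\sum_{n\in\Z}|w+n\pi|^{-4}.$$
Then $\delta(w)<\dist(w,\pi\Z)^{-2}$. The partial fraction series of $\cot$ and $\sin^{-2}$ give $|\sin w|^{-2}\le c(w)$ and
\begin{equation}\label{cot}
\Im\cot w=-c(w)\Im w,\qquad\Re\,\sin^{-2}w=c(w)\bigl(1-2\delta(w)(\Im w)^2\bigr).
\end{equation}

Let $t=x+\ii y$ have finite energy. An \emph{edge} is a triple $e=(i,j,\sigma)$ with $i<j$ and $\sigma=\pm1$. We write $t_e:=t_i-\sigma t_j$ and $y_e:=y_i-\sigma y_j$. The values of $c,\delta$ at $t_e$, at $t_i$, and at $t_i+\pi/2$ are denoted by $c_e,\delta_e$, by $c_i,\delta_i$, and by $c_i',\delta_i'$ respectively. Moreover, let
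\begin{align*}
K_{ij}&:=\cot(t_i-t_j)+\cot(t_i+t_j),& F_i&:=\sum_{j\ne i}K_{ij},\\
U_i&:=p\cot t_i-q\tan t_i,& G_i&:=F_i+U_i,\\
T_i&:=\cot t_i-\tan t_i,& W_i&:=pc_i+qc_i',\\
P_{ij}&:=\sin^{-2}(t_i-t_j)+\sin^{-2}(t_i+t_j),&\omega_i&:=p\sin^{-2}t_i+q\cos^{-2}t_i .
\end{align*}
For $\eps\in\{0,1\}$ we define the positive semidefinite matrix $L_\eps$ by its quadratic form
$$L_\eps[v]:=\sum_ec_e(v_i-\sigma^\eps v_j)^2\qquad(v\in\R^N).$$
Products of vectors are understood componentwise. We have $\partial_{x_i}E_M=-\Re G_i$ and $\partial_{y_i}E_M=\Im G_i+My_i$. Hence, at a critical point,
\begin{equation}\label{EL}
G=-\ii My,\qquad\text{and in particular}\qquad L_1y+Wy=My.
\end{equation}
\end{step}

\begin{lemma}\label{separation}
For every $M>0$, a ground state satisfies
$$\dist(t_e,\pi\Z)^2\ge\frac4M,\qquad\dist(t_i,\pi\Z)^2\ge\frac{2p}M,\qquad\dist(t_i+\tfrac\pi2,\pi\Z)^2\ge\frac{2q}M.$$
In particular, $4\delta_e$, $2p\delta_i$, and $2q\delta_i'$ are strictly smaller than $M$.
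\end{lemma}

\begin{proof}
Let $\ell$ be one of the affine functions $(t_e+n\pi)/\sqrt2$, $t_i+n\pi$, $t_i+\pi/2+n\pi$, and let $k=1,p,q$ respectively. The gradient $\nu$ of $\ell$ is a real unit vector. As $(\Im\zeta)^2-|\zeta|^2/2$ is harmonic, we have
$$E_M\bigl(t+(\zeta-\ell(t))\nu\bigr)=\Bigl(\frac M4|\zeta|^2-k\log|\zeta|\Bigr)-\Psi(\zeta)$$
with a subharmonic function $\Psi$ on $\C$. The bracket is minimal exactly on the circle $|\zeta|^2=2k/M$. If $\ell(t)$ were inside this circle, the maximum principle would give a point $\zeta$ on the circle with $\Psi(\zeta)\ge\Psi(\ell(t))$. This point would have smaller energy than $t$.
\end{proof}

\begin{step}
We next derive the basic identity. For $v\in\R^N$ and $\eps\in\{0,1\}$ put
$$b_i^\eps:=\sum_{j\ne i}\sum_{\sigma=\pm1}(v_i+\sigma^\eps v_j)\cot(t_i-\sigma t_j),\qquad h_i^\eps:=\sum_{j\ne i}(v_i^2+v_j^2)K_{ij}+\eps v_i^2T_i,$$
and
$$J_\eps[v]:=\sum_e\frac{(v_i-\sigma^\eps v_j)^2}{\sin^2t_e}+\eps\sum_i\omega_iv_i^2+\frac12\sum_i(b_i^\eps)^2-\sum_iG_ih_i^\eps .$$
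These quadratic forms do not depend on the configuration:
\end{step}

\begin{proposition}\label{identity}
For every $t\in\C^N$ of finite energy,
$$J_0[v]=\bigl(\lambda_N-2(p+q)\bigr)|v|^2-2(N-1)\Bigl(\sum_iv_i\Bigr)^2,\qquad J_1[v]=\lambda_N|v|^2.$$
\end{proposition}

\begin{proof}
Let $\zeta_i:=\cos2t_i$, $\zeta_{ij}:=\zeta_i-\zeta_j$, and $s_i:=\sin2t_i$. Then $K_{ij}=-2s_i/\zeta_{ij}$ and $s_iU_i=(p+q)\zeta_i+p-q$. For distinct $i,j,k$ this gives
\begin{equation}\label{elem1}
K_{ij}K_{ik}+K_{ji}K_{jk}+K_{ki}K_{kj}=-4,\qquad U_iK_{ij}+U_jK_{ji}=-2(p+q).
\end{equation}
From $\sin^{-2}=1+\cot^2$, $T_i=2\cot 2t_i$, and the addition formula for $\cot$ we also get
\begin{equation}\label{elem2}
\begin{gathered}
K_{ij}^2+K_{ji}^2=2P_{ij}-4,\qquad K_{ij}^2-K_{ji}^2=4+2T_iK_{ij},\\
\omega_i=U_iT_i+2(p+q).
\end{gathered}
\end{equation}

Let $\eps=0$, and expand $\sum_i\bigl(F_ih_i^0-\frac12(b_i^0)^2\bigr)$. The square $K_{ij}^2$ has the coefficient $\frac12(v_i-v_j)^2$. For $j\neq k$, the product $K_{ij}K_{ik}$ has the total coefficient
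\begin{equation}\label{symm}
\begin{split}
&2v_i^2+v_j^2+v_k^2-(v_i+v_j)(v_i+v_k)\\
&\qquad=\tfrac12\bigl((v_i-v_j)^2+(v_j-v_k)^2+(v_i-v_k)^2\bigr),
\end{split}
\end{equation}
which is symmetric in $i,j,k$. By \eqref{elem1} and \eqref{elem2}, the sum therefore equals $\sum_{i<j}(P_{ij}-2(N-1))(v_i-v_j)^2$. Moreover, $\sum_iU_ih_i^0=-2(p+q)(N-1)|v|^2$. Hence
$$J_0[v]=2(N-1)\sum_{i<j}(v_i-v_j)^2+2(p+q)(N-1)|v|^2.$$
As $\lambda_N=2N(N-1+p+q)$, this is the first claim.

Let $\eps=1$. Here $b_i^1=F_iv_i-\sum_{j\ne i}K_{ji}v_j$. For $i<j$, the coefficient of $v_iv_j$ in $\frac12\sum_k(b_k^1)^2$ is
\begin{align*}
&-F_iK_{ji}-F_jK_{ij}+\sum_{k\ne i,j}K_{ik}K_{jk}\\
&\qquad=4s_is_j\Bigl(\frac2{\zeta_{ij}^2}+\sum_{k\ne i,j}\Bigl(\frac1{\zeta_{ij}\zeta_{ik}}-\frac1{\zeta_{ij}\zeta_{jk}}+\frac1{\zeta_{ik}\zeta_{jk}}\Bigr)\Bigr)=\frac{8s_is_j}{\zeta_{ij}^2}.
\end{align*}
It cancels the coefficient $2\sin^{-2}(t_i+t_j)-2\sin^{-2}(t_i-t_j)$ from the sum over the edges. So $J_1$ is diagonal. If $v$ is the $i$-th unit vector, then by \eqref{elem2},
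$$J_1[v]-J_0[v]=\omega_i+\frac12\sum_{j\ne i}(K_{ij}^2-K_{ji}^2)-G_iT_i=2(p+q)+2(N-1).$$
Thus $J_1[v]=\lambda_N$.
\end{proof}

Now let $t$ be a critical point of $E_M$. By \eqref{EL} and \eqref{cot},
\begin{equation}\label{Gh}
-\Re\sum_iG_ih_i^\eps=M\sum_ec_ey_e^2(v_i^2+v_j^2)+\eps M\sum_i(c_i+c_i')y_i^2v_i^2 .
\end{equation}
We introduce the forms
\begin{align*}
Q_\eps[v]&:=\frac12\sum_ec_ey_e^2(v_i+\sigma^\eps v_j)^2,\\
R_\eps[v]&:=\frac12\sum_ec_e(M-4\delta_e)y_e^2(v_i-\sigma^\eps v_j)^2\\
&\qquad+\eps\sum_i\bigl(c_i(M-2p\delta_i)+c_i'(M-2q\delta_i')\bigr)y_i^2v_i^2 .
\end{align*}
Taking real parts in the definition of $J_\eps$, and using \eqref{cot} and \eqref{Gh}, we obtain
\begin{equation}\label{master}
L_\eps[v]+\eps\sum_iW_iv_i^2+R_\eps[v]+\frac12|\Re b^\eps|^2+MQ_\eps[v]-\frac12|\Im b^\eps|^2=J_\eps[v].
\end{equation}
The right side is at most $\lambda_N|v|^2$. At a ground state, $R_\eps\ge0$ by Lemma~\ref{separation}. To control the only negative term, note that for $f\in\R^N$,
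$$-\langle\Im b^\eps,f\rangle=\sum_ec_ey_e(v_i+\sigma^\eps v_j)(f_i-\sigma^{1-\eps}f_j).$$
The Cauchy--Schwarz inequality thus yields
\begin{equation}\label{CS}
\frac12|\Im b^\eps|^2\le\|L_{1-\eps}\|\cdot Q_\eps[v].
\end{equation}
Our remaining task is to prove $\|L_0\|\le M$.

\begin{step}
In this step we bound the quantities
$$\Gamma_i:=\sum_{e\ni i}c_ey_e^2,$$
where the sum runs over all edges which contain the index $i$. We need an inequality of Bernstein type. Let $\mathcal P_n$ be the complex span of the functions $e^{2\ii kx}$ with $|k|\le n$.
\end{step}

\begin{lemma}\label{bernstein}
Let $0\ne f\in\mathcal P_n$, $p,q\ge0$, and $\eta\in\R$. Assume that $x_0$ maximizes $|f(x)|\,|\sin(x+\ii\eta)|^p|\cos(x+\ii\eta)|^q$ on $\R$. Then $|f'(x_0)/f(x_0)|^2\le4n(n+p+q)$.
\end{lemma}

\begin{proof}
For $\eta\ne0$, both $|\sin(x+\ii\eta)|^2$ and $|\cos(x+\ii\eta)|^2$ have the form $a(x)=A\sin^2x+B\cos^2x$ with $A,B>0$. Put $\gamma:=A\sin^2x_0/a(x_0)$. The inequality between the weighted arithmetic and geometric means gives
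$$\frac{a(x)}{a(x_0)}\ge\Bigl|\frac{\sin x}{\sin x_0}\Bigr|^{2\gamma}\Bigl|\frac{\cos x}{\cos x_0}\Bigr|^{2-2\gamma},$$
where factors with exponent $0$ are omitted. Hence the assumption also holds for $\eta=0$, with new exponents which have the same sum $p+q$. So let $\eta=0$.

Put $\varrho:=|\sin x|^{2p}|\cos x|^{2q}$. We claim that, with integrals over one period,
\begin{equation}\label{L2}
\int|f'|^2\varrho\le4n(n+p+q)\int|f|^2\varrho\qquad\text{for all }f\in\mathcal P_n .
\end{equation}
As $\varrho$ is even, we may treat even and odd $f$ separately. An even $f$ is a combination of the $P_k^{(p-1/2,q-1/2)}(\cos2x)$ with $k\le n$. These are orthogonal eigenfunctions of $f\mapsto-(\varrho f')'/\varrho$ with the eigenvalues $4k(k+p+q)$, and \eqref{L2} follows. An odd $f$ has the form $sr$ with $s=\sin2x$ and an even $r\in\mathcal P_{n-1}$. Then $|f'|^2=s^2|r'|^2+s'(s|r|^2)'$, and
$$-s(s'\varrho)'=s^2\varrho\,\bigl(4+2(p+q)-2p\cot^2x-2q\tan^2x\bigr).$$
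We integrate by parts and apply the even case to $r$, with the exponents $p+1,q+1$. This gives \eqref{L2} with the constant $4(n-1)(n+p+q+1)+4+2(p+q)$, which is at most $4n(n+p+q)$.

We now apply \eqref{L2}, with the exponents $kp,kq$, to
$$f_k:=f^k\cos^{2m}(x-x_0)\in\mathcal P_{kn+m},\qquad m:=\lfloor\sqrt k\rfloor .$$
Normalize $|f_k|^2\varrho^k$ to have the value $1$ at $x_0$. This function is at most $\cos^{4m}(x-x_0)$. For large $k$ it is bounded below by a positive constant on $|x-x_0|\le k^{-1/2}$, because $|f|^2\varrho$ is smooth near its maximum $x_0$. The associated probability measures on $\R/\pi\Z$ therefore tend to the point mass at $x_0$. As $f_k'/(kf_k)\to f'/f$ uniformly near $x_0$, the lemma follows if we divide \eqref{L2} by $k^2$ and let $k\to\infty$.
\end{proof}

\begin{lemma}\label{gamma}
For $M\ge\lambda_N$, a ground state satisfies $\Gamma_i<2$ for all $i$.
\end{lemma}

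\begin{proof}
We may assume $N\ge2$. We average the two formulas of Proposition~\ref{identity} for the $i$-th unit vector. With \eqref{elem2} and \eqref{Gh}, the real part of the result is
$$\Re\Bigl(\frac32\sum_{j\ne i}P_{ij}+\frac12\omega_i+\frac12F_i^2\Bigr)+M\Gamma_i+\frac M2y_i^2(c_i+c_i')=\lambda_N-(p+q).$$
At a minimum we have $\Re(\sum_jP_{ij}+\omega_i)=\partial_{x_i}^2E_M\ge0$ and $\Re F_i=-\Re U_i$. Hence
\begin{equation}\label{gamma-bound}
M\Gamma_i\le\lambda_N-(p+q)+\frac12(\Im F_i)^2+B_i,
\end{equation}
where $B_i:=\Re\omega_i-\frac12(\Re U_i)^2-\frac M2y_i^2(c_i+c_i')$.

Assume first that $My_i^2\le1$. We check that $W_i\le M$. By symmetry let $\dist(x_i,\pi\Z)\le\pi/4$. Then $c_i'\le\cos^{-2}x_i\le2$. The largest term in the series for $c_i$ is at most $M/(2p)$ by Lemma~\ref{separation}, and the others add up to at most $2\sum_{n\ge1}((n-\frac12)\pi)^{-2}=1$. As $M\ge\lambda_N\ge4(p+q)$, we get $W_i\le M/2+p+2q\le M$. Now $\Im F_i=-(M-W_i)y_i$ and $B_i\le W_i$ imply
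$$\frac12(\Im F_i)^2+B_i\le\frac12(M-W_i)+W_i\le M.$$
So \eqref{gamma-bound} gives $\Gamma_i<2$.

Assume now that $My_i^2>1$. The numbers
$$\Re\cot t_i=\frac{\sin x_i\cos x_i}{|\sin t_i|^2},\qquad\Re\tan t_i=\frac{\sin x_i\cos x_i}{|\cos t_i|^2}$$
have the same sign, and their squares are at most $c_i$ and $c_i'$ respectively. Thus $(\Re T_i)^2\le c_i+c_i'$. Moreover, $\Im U_i\cdot\Im T_i\ge0$ by \eqref{cot}. The last formula in \eqref{elem2} now shows that
$$B_i\le2(p+q)+\Re U_i\Re T_i-\frac12(\Re U_i)^2-\frac12(\Re T_i)^2\le2(p+q).$$
Since a horizontal move of $t_i$ cannot lower the energy, Lemma~\ref{bernstein} applies to $f(x)=\prod_{j\ne i}(\cos(2x+2\ii y_i)-\cos2t_j)$ with $n=N-1$, $\eta=y_i$, and $x_0=x_i$. It gives
$$\frac12|F_i|^2\le2(N-1)(N-1+p+q)<\lambda_N-2(p+q).$$
By \eqref{gamma-bound}, $M\Gamma_i<2\lambda_N\le2M$.
\end{proof}

\begin{step}
We now prove Theorem~\ref{main}(1). Let $t$ be a ground state for some $M\ge\lambda_N$, and put $\Lambda:=\max(\|L_0\|,\|L_1\|)$. Choose $\eps$ and a unit vector $v$ with $L_\eps v=\Lambda v$. An expansion edge by edge gives
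$$0\le\Lambda|yv|^2-L_{1-\eps}[yv]=\langle y^2v,L_\eps v\rangle-L_{1-\eps}[yv]=-\sum_ec_ey_e^2\sigma^\eps v_iv_j .$$
The mixed terms in $Q_\eps[v]$ thus have a nonpositive sum, and by Lemma~\ref{gamma},
$$Q_\eps[v]\le\frac12\sum_i\Gamma_iv_i^2<1 .$$
On the other hand, \eqref{master} and \eqref{CS} yield $\Lambda+(M-\Lambda)Q_\eps[v]\le\lambda_N\le M$. This means that $(\Lambda-M)(1-Q_\eps[v])\le0$. Therefore $\Lambda\le M$.

We use \eqref{master} and \eqref{CS} once more, now with $\eps=1$ and $v=y$. By \eqref{EL} and $\|L_0\|\le M$, we obtain
$$M|y|^2+R_1[y]\le\lambda_N|y|^2 .$$
Hence $R_1[y]\le0$. But $R_1[y]\ge\sum_ic_i(M-2p\delta_i)y_i^4$, and all these coefficients are positive by Lemma~\ref{separation}. So $y=0$, and $t=\theta$ by Lemma~\ref{known}.
\end{step}

\begin{step}
It remains to study $E_M$ near $\theta$. By the Cauchy--Riemann equations, its Hessian at $\theta$ in the variables $(x,y)$ is
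\begin{equation}\label{hessian}
\tilde S\oplus(M-\tilde S).
\end{equation}
\end{step}

\begin{proof}[Proof of Theorem \ref{main}(2) and (3)]
For $M<\lambda_N$ the matrix \eqref{hessian} has a negative eigenvalue. With Lemma~\ref{known} this proves (2).

For (3) we write $t=\theta+\xi+\ii(su+\eta)$ with $s\in\R$ and $\eta\perp u$, and we put $r:=(\xi,\eta)$. For $(s,M)$ near $(0,\lambda_N)$, the energy is uniformly convex in $r$ near $0$. By the implicit function theorem it has a unique minimizer $r(s,M)$ there, which is analytic in $(s,M)$. By \eqref{hessian}, $r(s,M)=O(s^2)$. By complex conjugation, $\xi$ is even and $\eta$ is odd in $s$, so that $\eta=O(s^3)$. The minimal value is even in $s$ and has the form
\begin{equation}\label{reduced}
\mathcal E(s,M)=E_M(\theta)+\frac{M-\lambda_N}2s^2+\frac{\chi(M)}4s^4+O(s^6).
\end{equation}

We now compute $\chi:=\chi(\lambda_N)$. The equation $s^{-1}\partial_s\mathcal E=0$ defines a curve of critical points of the energy with $M=\lambda_N-\chi s^2+O(s^4)$. At these points we use \eqref{master} with $\eps=1$ and $v=y$. Here $\Im b^1=-L_0y^2$ and $Q_1[y]=\frac12L_0[y^2]$, so that
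$$(\lambda_N-M)|y|^2=R_1[y]+\frac12|\Re b^1|^2+\frac12\langle L_0y^2,(M-L_0)y^2\rangle .$$
For $t=\theta$ and $v=u$, \eqref{master} reads $\lambda_N+\frac12|b^1|^2=\lambda_N$, so $b^1$ vanishes there. Along our curve, $x=\theta+O(s^2)$ and $y=su+O(s^3)$. Since $\Re\cot w$ is even in $\Im w$, it follows that $\Re b^1=O(s^3)$. We divide by $s^4$, let $s\to0$, and arrive at
\begin{equation}\label{chi}
\begin{split}
\chi={}&\frac12\sum_ec_e(\lambda_N-4\delta_e)(u_i-\sigma u_j)^4+\frac12\langle L_0u^2,(\lambda_N-L_0)u^2\rangle\\
&+\sum_i\bigl(c_i(\lambda_N-2p\delta_i)+c_i'(\lambda_N-2q\delta_i')\bigr)u_i^4 .
\end{split}
\end{equation}
All coefficients are taken at $t=\theta$; for real $w$ we have $c(w)=\sin^{-2}w$ and $\delta(w)=\sin^{-2}w-2/3$. As $\theta$ is a ground state for $M=\lambda_N$, Lemma~\ref{separation} and Step 4 show that the first two terms are nonnegative and the last one is positive. Thus $\chi>0$.

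By part (1) and compactness, all ground states tend to $\theta$ for $M\to\lambda_N$. They therefore correspond to the minimizers of \eqref{reduced} for small $s$. As a function of $s^2$, $\mathcal E$ is strictly convex near $0$. For small $\lambda_N-M>0$, its only minimum lies at $s^2=(\lambda_N-M)/\chi+O((\lambda_N-M)^2)$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
Outside any neighborhood of the set of ground states we have $E_M-\min E_M\ge c(1+|y|^2)$ for some $c>0$. This region has exponentially small probability. Part (3) now follows from the symmetry under conjugation. Part (1) is the Laplace method at the unique minimum $\theta$, whose Hessian \eqref{hessian} is positive definite.

In part (2), the bound $E_M-E_M(\theta)\ge c(1+|y|^2)$ holds outside a small neighborhood of $\theta$, uniformly for $M$ near $\lambda_N$. Inside this neighborhood we substitute $s=\kappa^{-1/4}\hat s$ and $r=r(s,M)+\kappa^{-1/2}\hat r$. The Jacobian is constant. By \eqref{reduced},
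$$\kappa\bigl(E_M(t)-E_M(\theta)\bigr)\longrightarrow\frac\tau2\hat s^2+\frac\chi4\hat s^4+B[\hat r]$$
pointwise, with a positive definite form $B$. The left side is bounded below by $\frac\tau2\hat s^2+\frac\chi8\hat s^4+c|\hat r|^2$. By dominated convergence, $\hat s$ tends to $Z$ in distribution and $\hat r$ is tight. Hence $\kappa^{1/4}r\to0$ in probability, and the claim follows.
\end{proof}

\section{Proof of the Hermite case in arbitrary dimension}

For $d>2$ complex multiplication is not available. We replace the real part of a product by the indefinite form
$$[w,w']:=xx'-\langle y,y'\rangle\qquad\text{on }\R\times\R^{d-1}.$$
The identity of Step 2 then acquires a three-particle term with the wrong sign. This term is compensated by a stronger separation estimate.

In this section let $M:=\mu+1$, and
$$c_{ij}:=|w_i-w_j|^{-2},\qquad s_{ij}:=c_{ij}|y_i-y_j|^2,\qquad L[v]:=\sum_{i<j}c_{ij}(v_i-v_j)^2 .$$
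For $y_i\ne y_j$ let $d_{ijk}$ be the distance of $y_k$ from the line through $y_i$ and $y_j$. For $y_i=y_j$ put $d_{ijk}:=0$. Finally, let
$$D_{ij}:=\sum_{k\ne i,j}d_{ijk}^2\,c_{ik}c_{jk}.$$

We recall that $w^H$ is the only minimizer of \eqref{energyH} on the axis; see Section 6.7 of \cite{S}. At $w^H$, the matrix $L$ has the eigenvalues $0,1,\ldots,N-1$, and the eigenvector for $k$ is given by a polynomial of degree $k$ in the $z_j^H$; see \cite{ABCOP,AV}. As in Lemma~\ref{known}, the unit eigenvector $u$ for $N-1$ is proportional to $(1/H_N'(z^H_j))_j$, and its signs alternate.

\begin{lemma}\label{separationH}
Every minimizer of $E_\mu^H$ satisfies $4c_{ij}+2D_{ij}\le M$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Choose a two-dimensional subspace which contains the $x$-axis and $w_i-w_j$. We identify it with $\C$ such that the $x$-axis is the real axis. Write $w_i=m+\zeta_0$, $w_j=m-\zeta_0$, and $r:=|\zeta_0|$. If we replace $\zeta_0$ by $\zeta\in\C$, the energy becomes, up to a constant,
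$$\frac M2|\zeta|^2-\log|\zeta|-\frac{\mu-1}2\Re\zeta^2-\sum_{k\ne i,j}\bigl(\varphi_k(\zeta)+\varphi_k(-\zeta)\bigr),$$
where $\varphi_k(\zeta)=\frac12\log(|\zeta-a_k|^2+d_k^2)$. Here $a_k$ is the projection of $w_k-m$ onto our subspace, and $d_k$ is its distance from it. We have $d_k=d_{ijk}$ for $y_i\ne y_j$, and so $d_k\ge d_{ijk}$ in any case.

By the intermediate value theorem there is $\gamma_k\in[0,1]$ with
$$(1-\gamma_k)(|a_k|^2+d_k^2+\gamma_kr^2)=|a_k|^2 .$$
This equation implies $d_k^2\le\gamma_k(|a_k|^2+d_k^2)$. It also says that
$$\psi_k(\zeta):=\frac12\log\bigl(|\zeta-a_k|^2+d_k^2+\gamma_k(r^2-|\zeta|^2)\bigr)$$
is the logarithm of the modulus of a complex affine function. Hence
$$\Psi(\zeta):=\frac{\mu-1}2\Re\zeta^2+\sum_{k\ne i,j}\bigl(\psi_k(\zeta)+\psi_k(-\zeta)\bigr)$$
is subharmonic. On the circle $|\zeta|=r$ we have $\psi_k=\varphi_k$, so the maximum of $\Psi$ on this circle is attained at $\zeta_0$. By the maximum principle, the outer radial derivative $\partial_r\Psi(\zeta_0)$ is nonnegative.

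The radial derivative of $\varphi_k-\psi_k$ is $\gamma_krc_{ik}$ at $\zeta_0$ and $\gamma_krc_{jk}$ at $-\zeta_0$. As the radial derivative of the energy vanishes at $\zeta_0$, we obtain
$$M-\frac1{r^2}=\frac{\partial_r\Psi(\zeta_0)}r+\sum_{k\ne i,j}\gamma_k(c_{ik}+c_{jk}).$$
The parallelogram law gives $c_{ik}+c_{jk}=2(r^2+|a_k|^2+d_k^2)c_{ik}c_{jk}$. The right side is thus at least $2D_{ij}$. Finally, $r^{-2}=4c_{ij}$.
\end{proof}

For $v\in\R^N$ we put $K_{ij}:=c_{ij}(w_i-w_j)$ and
$$b_i=(b_i^x,b_i^y):=\sum_{j\ne i}(v_i+v_j)K_{ij},\qquad Q[v]:=\frac12\sum_{i<j}s_{ij}(v_i+v_j)^2 .$$

\begin{proposition}\label{identityH}
At every critical point of $E^H_\mu$, and for all $v\in\R^N$,
\begin{equation}\label{masterH}
\begin{split}
(N-1)|v|^2={}&L[v]+\frac12\sum_{i<j}(M-4c_{ij}-2D_{ij})s_{ij}(v_i-v_j)^2\\
&+\frac12|b^x|^2+MQ[v]-\frac12|b^y|^2 .
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
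Let $G_i:=\sum_{j\ne i}K_{ij}$ and $h_i:=\sum_{j\ne i}(v_i^2+v_j^2)K_{ij}$. At a critical point $G_i=(x_i,\mu y_i)$, and so $[G_i-G_j,K_{ij}]=1-Ms_{ij}$. Hence
\begin{equation}\label{GhH}
\sum_i[G_i,h_i]=(N-1)|v|^2-M\sum_{i<j}s_{ij}(v_i^2+v_j^2).
\end{equation}

Now fix three distinct indices $i,j,k$. Let $X_{ij}:=(x_i-x_j)^2$ and $Y_{ij}:=|y_i-y_j|^2$, and consider the symmetric bilinear form
$$\mathcal H(X,Y):=\frac12\sum_{\mathrm{cyc}}X_{jk}(Y_{ij}+Y_{ik}-Y_{jk}).$$
By Heron's formula, $\mathcal H(Y,Y)$ is $8$ times the squared area of the triangle $y_i,y_j,y_k$. Thus $\mathcal H(Y,Y)=2Y_{ij}d_{ijk}^2$, and in the same way $\mathcal H(X,X)=0$. Therefore
$$\sum_{\mathrm{cyc}}[K_{ij},K_{ik}]=c_{ij}c_{ik}c_{jk}\,\mathcal H(X+Y,X-Y)=-2s_{ij}\,d_{ijk}^2c_{ik}c_{jk}.$$
In particular, the right side is symmetric in $i,j,k$. We also have $[K_{ij},K_{ij}]=c_{ij}(1-2s_{ij})$. The expansion with the coefficients \eqref{symm} now gives
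$$\sum_i\Bigl([G_i,h_i]-\frac12[b_i,b_i]\Bigr)=L[v]-\sum_{i<j}(2c_{ij}+D_{ij})s_{ij}(v_i-v_j)^2 .$$
Together with \eqref{GhH}, this is \eqref{masterH}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hermite}]
If part (1) holds in some dimension, then it holds in all smaller dimensions $d\ge2$. So let $d\ge N+2$, let $\mu\ge N-1$, and let $w$ be a minimizer. There is a unit vector $\nu\in\R^{d-1}$ which is orthogonal to all $y_i$. The second variation in the direction $(v_i\nu)_i$ is $\mu|v|^2-L[v]$. Hence $\|L\|\le\mu$. For $f_1,\ldots,f_N\in\R^{d-1}$ we have
$$\sum_i\langle b_i^y,f_i\rangle=\sum_{i<j}c_{ij}(v_i+v_j)\langle y_i-y_j,f_i-f_j\rangle .$$
The Cauchy--Schwarz inequality thus gives $\frac12|b^y|^2\le\mu Q[v]$.

Now let $v\in\R^N$ consist of any fixed coordinate of $y_1,\ldots,y_N$. The equilibrium equations say that $Lv=\mu v$. By \eqref{masterH},
\begin{equation}\label{final}
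0\ge(N-1-\mu)|v|^2\ge Q[v]+\frac12\sum_{i<j}(M-4c_{ij}-2D_{ij})s_{ij}(v_i-v_j)^2 .
\end{equation}
All terms on the right are nonnegative by Lemma~\ref{separationH}. For $\mu>N-1$ we conclude that $y=0$, and so $w=w^H$. By continuity, $w^H$ is also a minimizer for $\mu=N-1$.

Assume that $\mu=N-1$ and $y\ne0$. Then all terms in \eqref{final} vanish for all coordinates. From $Q[v]=0$ we get $y_i=\pm y_j$ for all $i,j$, so that all $D_{ij}$ vanish. The equilibrium equations imply $\sum_iy_i=0$. The particles thus lie on two lines parallel to the axis, with $N/2$ particles on each. By \eqref{final}, $4c_{ij}=M$ for any two particles on different lines. For $N\ge4$, two particles on the first line would both be equidistant from two particles on the second line, and so they would coincide. Hence $N=2$, and part (1) is proved.

Part (2) holds because the Hessian at $w^H$ in each transverse direction is $\mu-L$, which has the eigenvalue $\mu-(N-1)$.

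For part (3) we use the reduction from the proof of Theorem~\ref{main}(3). By part (1), the minimizers tend to $w^H$ for $\mu\to N-1$. At $\mu=N-1$, the kernel of the Hessian consists of the displacements $y_j=u_js$ with $s\in\R^{d-1}$. For small $s$, the minimizer in the remaining variables is unique. It is thus equivariant under $O(d-1)$. In particular, it is fixed by the map which fixes $s$ and acts as $-1$ on $s^\perp$, so all $y_j$ are parallel to $s$. The reduced energy depends on $|s|$ only and has the form \eqref{reduced}, with $N$ in place of $\lambda_N$. The computation which led from \eqref{master} to \eqref{chi} applies to \eqref{masterH} with $D_{ij}=0$. It gives the quartic coefficient
$$\chi^H=\frac12\sum_{i<j}c_{ij}(N-4c_{ij})(u_i-u_j)^4+\frac12\langle Lu^2,(N-L)u^2\rangle,$$
where $c_{ij}$ and $L$ are taken at $w^H$. All terms are nonnegative, by Lemma~\ref{separationH} and $0\le L\le N-1$. Suppose that $\chi^H=0$. Then $u^2$ is constant. As $\sum_ju_j=0$, the number $N$ is even, and so $N\ge4$. The first sum then forces $c_{12}=c_{14}=N/4$, which is impossible. Hence $\chi^H>0$.

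For small $N-1-\mu>0$, the reduced energy is therefore minimal at exactly one value $|s|>0$, which tends to $0$ for $\mu\to N-1$. Since $y_j=u_js+O(|s|^3)$ and the signs of the $u_j$ alternate, part (3) follows.
\end{proof}

\end{document}
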